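# Minimum Maximal Flow Problem: Approximation Thresholds and a Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When arc flows can be raised but not reduced, the minimum value of a maximal flow measures how badly a network can be used. We determine how well this value can be approximated in polynomial time. In an acyclic network with $n$ nodes and depth $L$, every maximal flow is within a factor $\lceil L/2\rceil\le n/2$ of the minimum. We prove that, unless P = NP, both bounds are best possible up to a constant factor, even for unit capacities. Under the Small Set Expansion Hypothesis, beating $\lceil L/2\rceil$ by any constant is NP-hard for every fixed $L\ge3$. We then classify acyclic networks whose underlying graphs lie in a class closed under topological minors. If the class has bounded treewidth, there is a fully polynomial-time approximation scheme. Otherwise approximation within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, as it is already for planar networks of maximum degree three.

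**Key words:** Maximal flow, Efficient set, Inapproximability, Planar network, Treewidth

## 1. Introduction

If flow cannot be withdrawn once it has been sent, a network may become blocked long before it carries a maximum flow. To assess this risk one needs the smallest flow value at which blocking can occur, or at least a reliable estimate of it. The subject of this paper is how good an estimate can be computed efficiently, and how the answer depends on the shape of the network.

Let $N=(V,s,t,E,\partial^+,\partial^-,c)$ be a network with source $s$ and sink $t$. Arc $h$ goes from $\partial^+h$ to $\partial^-h$ and has a nonnegative integer capacity $c_h$. A *feasible flow* is a vector $x$ with $0\le x\le c$ that is conserved at every node other than $s$ and $t$. Its value $\phi(x)$ is the net flow out of $s$. It is *maximal* if no other feasible flow $x'$ satisfies $x'\ge x$. We study the problem of Shi and Yamamoto [19]:

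$$
(mmF)\qquad\left|\begin{array}{ll}\text{minimize}&\phi(x)\\ \text{subject to}&x\text{ is a maximal flow.}\end{array}\right.
$$

We write $\mu(N)$ for its optimal value and $F(N)$ for the maximum flow value.

The two values can be far apart. Take a path $s=v_0,v_1,\dots,v_{2k-1}=t$, add the arcs $(s,v_{2i})$ and $(v_{2i-1},t)$ for $1\le i<k$, and give every arc capacity one. The maximum flow value is $k$, but one unit sent along the long path is a maximal flow.

Problem $(mmF)$ is related to Iri's theory of uncontrollable flows [12]. Shigeno, Takahashi and Yamamoto [20] treated it as an optimization over the efficient set of a multicriteria program, gave a finite algorithm, and called for better use of the network structure. For other global optimization, d.c. and mixed integer methods see Gotoh et al. [11], Yamamoto and Zenke [21], Muu and Thuy [15], and Lu et al. [13]. Cenciarelli et al. [2] showed that, among acyclic graphs, the series-parallel ones are exactly those with $\mu=F$ for all capacities. They also report that testing $\mu=F$ for given node capacities is NP-hard.

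The approximation lower bounds known to us all come from the special case of minimum maximal matching in bipartite graphs. For the hardness of minimum maximal matching see Yannakakis and Gavril [22], Chlebík and Chlebíková [3], and Dudycz et al. [6]. The strongest bipartite bound is $2-\varepsilon$, proved by Dudycz, Manurangsi and Marcinkowski [7] under strengthenings of the Unique Games Conjecture. This special case cannot give a bound above two.

The purpose of this paper is to find the approximation thresholds of $(mmF)$ itself. We call a network *acyclic* if it has no directed cycle, no arc entering $s$ and no arc leaving $t$. Its *depth* is the largest number of arcs on a directed $s$–$t$ path. In an acyclic network of depth $L$, any maximal flow is an approximation with ratio $\lceil L/2\rceil\le|V|/2$. We prove the following.

1. There is a constant $\delta>0$ for which the following two kinds of unit-capacity acyclic networks are NP-hard to distinguish: those blocked by a single path, and those in which every maximal flow is maximum and has value above $\delta(|V|+|E|)$. Approximation within $\delta L$ is also NP-hard for every fixed $L\ge1/\delta$ (Theorem 3.4). If directed cycles are allowed, no finite ratio is attainable unless P = NP (Corollary 3.5).
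2. Under the Small Set Expansion Hypothesis, the threshold at every fixed depth $L\ge3$ is exactly $\lceil L/2\rceil$ (Theorem 4.5). The case $L=3$ is the bound of [7].
3. For acyclic networks whose underlying graphs lie in a class closed under topological minors, there is no intermediate behaviour. Bounded treewidth gives a fully polynomial-time approximation scheme (FPTAS). In every other such class, the planar graphs included, approximation within $|V|^{1-\varepsilon}$ is NP-hard (Theorem 6.4).

All the lower bounds apply even to estimating the number $\mu(N)$. Only the second result uses the Small Set Expansion Hypothesis.

Section 2 collects basic facts on maximal flows. Section 3 proves the linear lower bounds, and Section 4 the exact threshold. Planar networks are treated in Section 5. Section 6 gives the approximation scheme and the dichotomy, and Section 7 concludes.

## 2. Preliminaries on Maximal Flows

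All paths are directed. An arc $h$ is *saturated* by $x$ if $x_h=c_h$, and *empty* if $x_h=0$. A *cut* is a node set $S$ with $s\in S$ and $t\notin S$, and $\Delta^+(S)$ denotes the set of arcs leaving it.

In this section the network is acyclic, and real capacities are allowed unless we say otherwise. Every feasible flow $x$ is then a sum of flows along $s$–$t$ paths, so that

$$
x_h\le\phi(x)\quad\text{for all }h\in E. \tag{2.1}
$$

An integral flow is a sum of $\phi(x)$ unit path flows. The next three lemmas are elementary, and we prove them for completeness.

**Lemma 2.1.** *For a feasible flow $x$ the following are equivalent:*

*(i) $x$ is maximal;*

*(ii) every $s$–$t$ path contains a saturated arc;*

*(iii) $x$ saturates all of $\Delta^+(S)$ for some cut $S$.*

*If the capacities are integral, $(mmF)$ has an integral optimal solution.*

*Proof.* A path without saturated arcs allows $x$ to be increased. Conversely, if $x'\ge x$ is feasible and $x'\ne x$, then $x'-x$ is a sum of path flows on unsaturated arcs. Thus (i) and (ii) are equivalent. Clearly (iii) implies (ii). Under (ii), the nodes reachable from $s$ by unsaturated arcs form a cut as in (iii).

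Now let $x$ be optimal and let $S$ be as in (iii). The feasible flows that saturate $\Delta^+(S)$ are all maximal, and they form a face of the integral flow polytope. Some vertex of this face is optimal. □

**Lemma 2.2.** *If $N$ has depth $L$, then $F(N)\le\lceil L/2\rceil\,\mu(N)\le\frac12|V|\,\mu(N)$.*

*Proof.* Let $x$ be optimal and let it saturate $\Delta^+(S)$. Two consecutive arcs of a path cannot both leave $S$, so an $s$–$t$ path has at most $\lceil L/2\rceil$ arcs in $\Delta^+(S)$. Decomposing $x$ into paths gives

$$
F(N)\le\sum_{h\in\Delta^+(S)}c_h=\sum_{h\in\Delta^+(S)}x_h\le\lceil L/2\rceil\,\phi(x).
$$

Finally, $L\le|V|-1$. □

Every maximal flow has value at most $F(N)$, so it achieves the ratio $\lceil L/2\rceil$.

**Lemma 2.3.** *Given a feasible flow $x$, one maximum flow computation yields a maximal flow $x'\ge x$ such that, for every cut $S$,*

$$
\phi(x')\le\phi(x)+\sum_{h\in\Delta^+(S)}(c_h-x_h).
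$$

*Proof.* Add to $x$ a maximum flow $y$ for the capacities $c-x$. Every $s$–$t$ path has an arc with $y_h=c_h-x_h$, so $x+y$ is maximal. The value of $y$ is at most the capacity of $S$ with respect to $c-x$. □

## 3. Linear Lower Bounds

We start from the following form of the PCP theorem, due to Feige [9].

**Theorem 3.1.** *There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. The input is a CNF formula $\Phi$ with $m$ clauses, each on three distinct variables, in which every variable occurs in exactly five clauses. One must distinguish the case that $\Phi$ is satisfiable from the case that every assignment violates at least $\gamma m$ clauses.*

We represent a binary choice by two parallel lanes, as in Even et al. [8]. The construction is arranged so that one unit of flow can make all the choices, while each additional unit can tamper with only a bounded number of them.

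A *switch* consists of an entry node, an exit node, and two internally disjoint paths of three arcs from the entry to the exit. These paths are its *lanes*, and the middle arc of a lane is its *valve*. Given $\Phi$ with $\nu$ variables, we make $G=2\nu+m=11m/5$ switches in three *phases*.

- Phase 1 has one switch for each variable $u$, with valves $u^1$ and $\bar u^1$.
- Phase 2 has one switch for each clause $C$, with valves $C'$ and $C''$.
- Phase 3 has one switch for each variable $u$, with valves $u^3$ and $\bar u^3$.

Fix an integer $g$ with $1\le g\le G$. List the switches in order of phase, and divide the list into $\lceil G/g\rceil$ consecutive blocks of at most $g$ switches. In each block add *connecting arcs* from $s$ to the first entry, from each exit to the next entry, and from the last exit to $t$. A block with its connecting arcs is a *spine*.

Next we add *cross arcs*. A cross arc from a valve starts at the head of that valve, and a cross arc to a valve ends at its tail. We add exactly the cross arcs, without repetition, that are needed to form the following *routes*:

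$$
\begin{array}{ll}
s\to\ell^1\to\bar\ell^{\,3}\to t&\text{for every literal }\ell,\\[2pt]
s\to\ell_1^1\to C'\to\ell_2^3\to t\quad\text{and}\quad s\to\ell_3^1\to C''\to t&\text{for every clause }C=\ell_1\vee\ell_2\vee\ell_3.
\end{array}
$$

Every arc has capacity one. Call the resulting network $N(\Phi,g)$.

Each phase 2 valve has exactly one incoming and one outgoing cross arc. It follows that the routes are the only $s$–$t$ paths made up of valves and cross arcs.

The network is acyclic, with $6G+2$ nodes and at most $12G$ arcs. The phase never decreases along a path, and a cross arc between two switches raises it. Hence an $s$–$t$ path contains at most four cross arcs: one leaving $s$, two between switches, and one entering $t$. The rest of the path consists of at most three pieces of spines. The depth is therefore at most $3(4g+1)+4\le19g$.

**Lemma 3.2.** *If $\Phi$ is satisfiable, then $\mu(N(\Phi,g))\le\lceil G/g\rceil$.*

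*Proof.* Fix a satisfying assignment and send one unit along each spine. In phases 1 and 3, use the lane of the true literal. At the switch of $C=\ell_1\vee\ell_2\vee\ell_3$, use $C'$ if $\ell_3$ is true and $C''$ otherwise.

All connecting arcs are saturated. An $s$–$t$ path of unsaturated arcs therefore visits no entry or exit node, and must be a route.

The route of a literal $\ell$ has a saturated valve because $\ell$ or $\bar\ell$ is true. Consider the two routes of a clause $C$. If $\ell_3$ is true, they are blocked at $C'$ and at $\ell_3^1$. If $\ell_3$ is false, they are blocked at $\ell_1^1$ or $\ell_2^3$, and at $C''$. The flow is maximal by Lemma 2.1. □

**Lemma 3.3.** *If every assignment violates at least $\gamma m$ clauses, then $\mu(N(\Phi,g))\ge\gamma G/120$.*

*Proof.* Let $x$ be an integral optimal solution. Call a switch *touched* if a cross arc incident with it carries flow. Since $x$ is a sum of $\phi(x)$ unit path flows, at most $4\phi(x)$ cross arcs carry flow. So at most $8\phi(x)$ switches are touched. We use two observations.

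(a) An untouched switch has at most one saturated valve, since it receives flow only through one connecting arc.

(b) A route all of whose switches are untouched has a saturated valve, since its cross arcs are empty and $x$ is maximal.

Declare a variable $u$ true if and only if $u^1$ is saturated. Suppose that both switches of $u$ are untouched. Apply (b) to the routes of $u$ and $\bar u$, and use (a). The saturated valves of the two switches must be either $u^1,u^3$ or $\bar u^1,\bar u^3$. In both cases they are the valves of the true literal.

Let $C$ be a clause such that its own switch and the six switches of its variables are untouched. By (a), one of $C'$ and $C''$ is unsaturated. By (b), the route through this valve contains a saturated valve of a literal of $C$. That literal is true, so $C$ is satisfied.

A touched switch is relevant to at most five clauses, so at most $40\phi(x)$ clauses are violated. Thus $\phi(x)\ge\gamma m/40\ge\gamma G/120$. □

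**Theorem 3.4.** *There is a constant $\delta>0$ such that the following hold for acyclic networks with unit capacities.*

*(i) It is NP-hard to distinguish $\mu(N)=1$ from $\mu(N)=F(N)>\delta(|V|+|E|)$.*

*(ii) For every fixed $L\ge1/\delta$, it is NP-hard to approximate $(mmF)$ within $\delta L$ on networks of depth at most $L$.*

*Proof.* Let $\delta=\gamma/10^4$.

For (i), take $N(\Phi,G)$ and add a new source, joined to the old one by $K=\lceil\gamma G/120\rceil$ parallel unit arcs. The resulting network has $|V|+|E|\le22G$. If $\Phi$ is satisfiable, the path of Lemma 3.2 extends to a maximal flow of value one.

In the other case of Theorem 3.1, a maximal flow either saturates all the new arcs or restricts to a maximal flow of $N(\Phi,G)$. By Lemma 3.3 its value is at least $K$ in either event. No flow has value above $K$. Hence $\mu=F=K>\delta(|V|+|E|)$.

For (ii), take $g=\lfloor L/19\rfloor\ge L/38$. We may assume $G\ge g$, since formulas of bounded size can be solved directly. Then $\lceil G/g\rceil\le2G/g$. The bounds of Lemmas 3.2 and 3.3 differ by a factor of at least $\gamma g/240>\delta L$. □

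**Corollary 3.5.** *When directed cycles are allowed, it is NP-hard to distinguish $\mu(N)=0$ from $\mu(N)>0$. Hence no finite approximation ratio is attainable in polynomial time unless P = NP.*

*Proof.* Take $N$ from Theorem 3.4(i), large enough that $\delta(|V|+|E|)\ge1$. Add an arc $(t,s)$ of capacity one. Add also a new source $s^*$ and a new sink $t^*$, with arcs $(s^*,s)$ and $(t,t^*)$ of capacity $|E|+1$.

If $\mu(N)=1$, the blocking path together with $(t,s)$ carries a flow of value zero. Every directed cycle and every $s^*$–$t^*$ path contains a saturated arc, so this flow is maximal.

The arcs $(s^*,s)$ and $(t,t^*)$ are never saturated. Hence every maximal flow restricts to a maximal flow of $N$ and has value at least $\mu(N)-1$. This is positive in the second case of Theorem 3.4(i). □

## 4. The Exact Threshold at Each Depth

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [16] concerns regular edge-weighted graphs. It asserts that for every $\eta>0$ there is $\rho>0$ for which the following two cases are NP-hard to distinguish: some set containing a fraction $\rho$ of the vertices has edge expansion at most $\eta$, or all such sets have edge expansion at least $1-\eta$. We use it only through the following result of Manurangsi [14, Lemma 4 of the arXiv version].

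**Theorem 4.1.** *Assume SSEH. For every $\eta>0$ it is NP-hard to distinguish the following cases for a hypergraph with vertex set $W$ and family $\Omega$ of nonempty hyperedges.*

*(Yes) $W$ has a bisection each side of which contains at least $(\frac12-\eta)|\Omega|$ hyperedges.*

*(No) Every set of at most $|W|/2$ vertices contains at most $\eta|\Omega|$ hyperedges.*

Two hyperedges *meet* if they share a vertex. The *density* of a subset of a finite set is its relative size.

**Lemma 4.2.** *In the No case, let $X,Y\subseteq\Omega^d$ both have density greater than $d\eta$. Then some $z\in X$ and $y\in Y$ meet in every coordinate.*

*Proof.* Let $d=1$. If no member of $X$ meets a member of $Y$, their unions are disjoint. One of the unions then has at most $|W|/2$ vertices, which contradicts the No case.

For $d>1$, let $X_1$ be the set of first coordinates over which the section of $X$ has density greater than $(d-1)\eta$. Define $Y_1$ in the same way. Both sets have density greater than $\eta$. Choose members of $X_1$ and $Y_1$ that meet, and apply induction to their sections. □

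In the Yes case the hyperedges fall into two hidden classes. We need $k$ hidden classes, ordered so that flow can move from each class to the next but cannot move back. We shall read the class of an array of hyperedges from the position of one hidden row. Hidden coordinates are used in a similar way by Raghavendra et al. [17], and a matching that depends on a hidden coordinate appears in [6].

Fix integers $k\ge2$ and $p,q\ge1$. Put

$$
I=(\{1,\dots,k\}\times\{1,\dots,q\})\cup\{*\},\qquad r=|I|=kq+1,\qquad d=rp.
$$

Let $Z$ be the set of arrays with entries in $\Omega$, rows indexed by $I$, and $p$ columns. Write $R=|Z|=|\Omega|^d$. For $1\le j<k$ and $1\le i\le q$, let $\pi_{j,i}:Z\to Z$ be the bijection that moves three rows cyclically,

$$
(j,i)\longmapsto(j+1,i)\longmapsto *\longmapsto(j,i),
$$

and leaves the other rows in place.

We define a network $N_k$ with unit capacities.

- For each $z\in Z$ and each *level* $j=1,\dots,k$, there is a *valve* $e(z,j)$ from a node $z_j^-$ to a node $z_j^+$. All the nodes $z_1^-$ are identified with $s$, and all the nodes $z_k^+$ with $t$.
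- For $j<k$, there is a *link* from $z_j^+$ to $y_{j+1}^-$ if $z$ and $y$ meet in every entry, or if $y=\pi_{j,i}z$ for some $i$.

Every $s$–$t$ path uses one valve of each level and has $2k-1$ arcs.

**Lemma 4.3.** *In the No case, $\mu(N_k)\ge(1-2d\eta)R$.*

*Proof.* Let $x$ be an integral feasible flow of smaller value. Then more than $2d\eta R$ valves of each level are empty. Let $A_j$ be the set of $z$ such that $e(z,j)$ is the last arc of a path of empty arcs starting at $s$. We claim that every $A_j$ has density greater than $d\eta$.

This is clear for $j=1$. Suppose that it holds for some $j<k$. A link leaving $z_j^+$ with $z\in A_j$ is empty, because the only arc entering $z_j^+$ is empty. By Lemma 4.2, the arrays $y$ for which $y_{j+1}^-$ receives no such link have density at most $d\eta$. Every other $y$ with $e(y,j+1)$ empty belongs to $A_{j+1}$. This proves the claim.

In particular $A_k\neq\emptyset$, so $x$ is not maximal. Lemma 2.1 completes the proof. □

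**Lemma 4.4.** *In the Yes case, $\mu(N_k)\le(1/k+k\beta)R$, where $\beta=2d\eta+r^22^{-p}+1/r$.*

*Proof.* Choose disjoint families $\Omega_0,\Omega_1\subseteq\Omega$ of equal size, at least $(\frac12-\eta)|\Omega|$, such that no member of one meets a member of the other. A row with all its entries in $\Omega_0\cup\Omega_1$ has a *key* in $\{0,1\}^p$, which records the family of each entry.

Call $z$ *good* if all its rows have keys, these keys are distinct, and the row with the lexicographically largest key is not in position $*$. That row is the *leading row*. If its position is $(j,i)$, put $\kappa(z)=j$.

A random array has an entry outside $\Omega_0\cup\Omega_1$ with probability at most $2d\eta$. Given that it has none, its keys are independent and uniform, so two coincide with probability at most $r^22^{-p}$. Given that they are distinct, the largest is in position $*$ with probability $1/r$. Thus at most $\beta R$ arrays are not good.

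We next show that

$$
\kappa(y)\ge\kappa(z)\quad\text{whenever }z,y\text{ are good and }(z_j^+,y_{j+1}^-)\text{ is a link.} \tag{4.1}
$$

If $z$ and $y$ meet in every entry, corresponding rows have equal keys, so $\kappa(y)=\kappa(z)$. If $y=\pi_{j,i}z$, the leading row neither starts nor ends in position $*$. It therefore stays in place or moves from $(j,i)$ to $(j+1,i)$. This proves (4.1).

Define a cut $S$ as follows.

- If $z$ is good, then $z_j^-\in S$ exactly when $j\le\kappa(z)$, and $z_j^+\in S$ exactly when $j<\kappa(z)$.
- If $z$ is not good, then $z_j^-\in S$ and $z_j^+\notin S$ for all $j$.

These rules consistently put $s$ in $S$ and $t$ outside it. A link $(z_j^+,y_{j+1}^-)$ leaving $S$ would join good arrays with $\kappa(z)>j\ge\kappa(y)$, contrary to (4.1). So $\Delta^+(S)$ consists of the valves $e(z,\kappa(z))$ for good $z$, together with at most $k\beta R$ other valves.

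Let $Z_{j,i}$ be the set of good arrays whose leading row is in position $(j,i)$. The map $\pi_{j,i}$ takes $Z_{j,i}$ bijectively onto $Z_{j+1,i}$. For each $i$ and each $z\in Z_{1,i}$, send one unit along the path through the valves

$$
e(z,1),\quad e(\pi_{1,i}z,2),\quad\dots,\quad e(\pi_{k-1,i}\cdots\pi_{1,i}z,k).
$$

These paths are internally disjoint, and there are at most $R/k$ of them. Together they saturate $e(z,\kappa(z))$ for every good $z$. Apply Lemma 2.3 to this flow and the cut $S$. □

**Theorem 4.5.** *Assume SSEH. For every fixed $L\ge3$ and $\varepsilon>0$, it is NP-hard to approximate $(mmF)$ within $\lceil L/2\rceil-\varepsilon$ on acyclic networks with unit capacities and depth at most $L$.*

*Proof.* Put $k=\lceil L/2\rceil$, so that $2k-1\le L$. Choose first $q$ large, then $p$ large, and then $\eta$ small, so that

$$
\frac{1-2d\eta}{1/k+k\beta}>k-\varepsilon .
$$

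These are constants, so $N_k$ can be built in polynomial time. The assertion follows from Theorem 4.1 and Lemmas 4.3 and 4.4. □

## 5. Planar Networks

The construction of Section 3 cannot be made planar by inserting nodes at crossings, since this creates new paths that must be blocked. We use a different construction. Its main device allows flow to move between neighbouring paths while leaving no unsaturated connection between them.

We reduce from 3-Partition, which is strongly NP-complete [10]. An instance consists of positive integers $a_1,\dots,a_{3q}$ strictly between $B/4$ and $B/2$, with sum $qB$. The question is whether they can be divided into $q$ groups, each with sum $B$. After doubling, we may assume that $B$ and all these numbers are even. Put

$$
r=3q+1,\qquad a_r=1,\qquad v=B+1 .
$$

Draw $r$ vertical *lines*, numbered from left to right. Each is a path directed upward. A horizontal path starts at $s$ and passes through the bottom nodes of lines $1,\dots,r$. Another passes through their top nodes and ends at $t$. All arcs have capacity $v+1$ unless stated otherwise. We insert two kinds of pieces, each in a horizontal strip of its own and using new nodes on the lines.

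- A *row* consists of one arc on each line, all at the same height. The arc on line $j$ is called a *valve* and has capacity $a_j$.
- A *gate from $j$ to $j'$*, where $|j-j'|=1$, has a new node $w$ between these two lines. One arc enters $w$ from line $j$ and one from line $j'$. A single *exit arc* of capacity one leads from $w$ to a higher node of line $j'$.

A *battery* $j\to j'$ is a sequence of $v$ gates from $j$ to $j'$. A *mixer* consists of the following batteries, from bottom to top:

$$
r\to r-1,\quad\dots,\quad2\to1,\quad1\to2,\quad\dots,\quad r-1\to r .
$$

The network $P$ has $q$ rows, with a mixer between every two consecutive rows. It is acyclic and planar, and its underlying graph is simple with maximum degree three. The nodes $s$ and $t$ have degree one and lie on the outer face. The size of $P$ is polynomial in $q$ and $B$, and $F(P)\le v+1$.

A *load* is a vector $(b_1,\dots,b_r)$ of nonnegative integers with sum $v$ and with $b_r\ge1$.

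**Lemma 5.1.** *For any two loads $b$ and $b'$, there is a flow through a mixer that enters on the lines in amounts $b$, leaves in amounts $b'$, and saturates every exit arc.*

*Proof.* The exit arc of a gate from $j$ to $j'$ can be saturated in two ways. A unit taken from line $j$ is transferred to line $j'$. A unit taken from line $j'$ merely returns to that line.

Suppose that line $j$ carries at least $d$ units on entering a battery $j\to j'$, where $1\le d\le v$. Use the first $d$ gates to transfer $d$ units. Line $j'$ now carries at least one unit, which can saturate each of the remaining gates in turn. Thus the battery transfers exactly $d$ units and has all its exit arcs saturated.

In battery $j\to j-1$, transfer $b_j+\dots+b_r\ge1$ units. This collects all the flow on line 1. In battery $j\to j+1$, transfer $b'_{j+1}+\dots+b'_r\ge1$ units. This produces $b'$. □

**Lemma 5.2.** *If the 3-Partition instance is solvable, then $P$ has a maximal flow of value $v$. Otherwise $\mu(P)\ge v+1$.*

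*Proof.* Suppose that a partition exists. In row $i$, send $a_j$ units along line $j$ for each $j$ in the $i$th group. Send one unit along line $r$, and nothing along the other lines. These amounts form a load. By Lemma 5.1 they extend to a feasible flow of value $v$ that saturates all exit arcs.

An $s$–$t$ path that avoids the exit arcs runs along the whole of one line, and every line has a saturated valve. Hence this flow is maximal.

Conversely, let $x$ be a maximal flow with $\phi(x)\le v$. By (2.1), no arc of capacity $v+1$ is saturated. The $s$–$t$ path along line $j$ must therefore contain a saturated valve. Assign each $j\le3q$ to one row in which its valve is saturated.

Every $s$–$t$ path uses exactly one valve of each row, so each row carries total flow $\phi(x)\le B+1$. The numbers assigned to a row have an even sum, which is thus at most $B$. Since their total over all rows is $qB$, they form the required partition. Finally, $\mu(P)$ is an integer by Lemma 2.1. □

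We now amplify the difference between $v$ and $v+1$.

**Theorem 5.3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $(mmF)$ within $|V|^{1-\varepsilon}$ on acyclic planar networks of maximum degree three with polynomially bounded capacities.*

*Proof.* Place $K$ copies $P_1,\dots,P_K$ of $P$ side by side. Let $s_i$ be the source of $P_i$, at the bottom, and $t_i$ its sink, at the top. Add a path $u_1,\dots,u_K$ below the copies, a path $w_1,\dots,w_K$ above them, and the arcs $(u_i,s_i)$ and $(t_i,w_i)$. Give all these new arcs capacity $K(v+1)+1$. For each $i<K$, add a *link* $(t_i,s_{i+1})$ of capacity $v$, drawn in the gap between the two copies.

Take $u_1$ as the source and $w_K$ as the sink. The resulting network $N$ is acyclic and planar, and its underlying graph is simple with maximum degree three. Every path from source to sink traverses at least one copy from $s_i$ to $t_i$.

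If the instance is solvable, send $v$ units through all the copies in succession along the links, using the flow of Lemma 5.2 in each copy. Every copy is blocked, so $\mu(N)\le v$.

Suppose that it is not solvable, and let $x$ be maximal. We have $\phi(x)\le KF(P)\le K(v+1)$. By (2.1), no arc of capacity $K(v+1)+1$ is saturated. The restriction of $x$ to each $P_i$ must therefore be maximal, and so has value at least $v+1$. At most $v$ of these units arrive over a link. Thus every arc $(u_i,s_i)$ carries at least one unit, and $\phi(x)\ge K$.

If $P$ has $n_0$ nodes, then $N$ has $|V|=K(n_0+2)$ nodes. Choose $K=(v(n_0+2)+1)^{\lceil1/\varepsilon\rceil}$. This is polynomially bounded and satisfies $K>v|V|^{1-\varepsilon}$. □

## 6. Bounded Treewidth and the Dichotomy

The treewidth of a network is that of its underlying simple undirected graph. We first solve $(mmF)$ for small capacities, and then show that rounding the capacities has only a small effect.

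**Lemma 6.1.** *On acyclic networks of fixed treewidth with integer capacities at most $U$, Problem $(mmF)$ can be solved in time polynomial in $|V|$, $|E|$ and $U$.*

*Proof.* By Lemma 2.1 it suffices to minimize $\phi(x)$ over pairs $(S,x)$, where $S$ is a cut and $x$ is an integral feasible flow saturating $\Delta^+(S)$. Compute a tree decomposition of bounded width [1]. Convert it to a nice decomposition with empty root and leaf bags, in which every arc is introduced exactly once [4, Chapter 7].

A state of a bag records two things for each of its nodes: whether the node is in $S$, and its net outflow on the arcs introduced so far. The net outflow is an integer of absolute value at most $|E|U$. For each state we store the least possible flow on the introduced arcs that leave $s$. The transitions are as follows.

- A newly introduced node has net outflow zero. Both choices of membership in $S$ are tried, except that $s\in S$ and $t\notin S$.
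- For a newly introduced arc $h$, all values $x_h\in\{0,\dots,c_h\}$ are tried, except that $x_h=c_h$ is required if $h$ leaves $S$.
- A node other than $s$ and $t$ may be forgotten only if its net outflow is zero.
- At a join, memberships must agree. Net outflows and stored values are added.

These rules enforce exactly the constraints on $(S,x)$. For fixed width there are polynomially many states, and an optimal pair is recovered by backtracking. □

APPROXIMATION SCHEME FOR $(mmF)$

⟨⟨Initialization⟩⟩
Compute $F=F(N)$. If $F=0$, return the zero flow. Otherwise replace each $c_h$ by $\min\{c_h,F\}$, and set $\theta=\varepsilon F/(|V||E|^2)$.

⟨⟨Step 1⟩⟩
Set $c'_h=\theta\lfloor c_h/\theta\rfloor$ for every arc $h$.

⟨⟨Step 2⟩⟩
Apply Lemma 6.1 to the capacities $c'/\theta$, and scale back to obtain a minimum maximal flow $y$ for $c'$.

⟨⟨Step 3⟩⟩
Extend $y$ to a maximal flow for $c$ by Lemma 2.3, and return it.

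**Theorem 6.2.** *For acyclic networks of fixed treewidth and rational $\varepsilon>0$, the scheme returns a maximal flow of value at most $(1+\varepsilon)\mu(N)$. Its running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* By (2.1), the initialization does not change the set of feasible flows, and hence does not change the maximal flows. The integers $c'_h/\theta$ are at most $|V||E|^2/\varepsilon$, which gives the running time.

Let $x$ be optimal for $c$, and let it saturate $\Delta^+(S)$. Decompose $x$ into path flows and inspect the arcs one at a time. Whenever the current flow on an arc $h$ exceeds $c'_h$, remove the excess from the paths through $h$. Each excess is at most $\theta$. We obtain a flow $x'$ that is feasible for $c'$ and satisfies

$$
\phi(x')\le\phi(x),\qquad x'_h\ge x_h-|E|\theta\quad\text{for all }h\in E.
$$

In particular, $c'_h-x'_h\le|E|\theta$ for $h\in\Delta^+(S)$. Lemma 2.3, applied with the capacities $c'$, now gives $\phi(y)\le\mu(N)+|E|^2\theta$.

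The flow $y$ saturates some cut with respect to $c'$. With respect to $c$, that cut has at most $|E|\theta$ unused capacity. Step 3 therefore adds at most $|E|\theta$ to the value. The total error is at most

$$
2|E|^2\theta=2\varepsilon F/|V|\le\varepsilon\mu(N),
$$

where the last inequality is Lemma 2.2. □

The scheme cannot be replaced by an exact polynomial-time algorithm unless P = NP.

**Proposition 6.3.** *Problem $(mmF)$ is NP-hard on acyclic networks of treewidth at most five.*

*Proof.* We reduce from Partition [10]. Let the positive integers $a_j$ have sum $2B$. Make an arc $(w,w')$ of capacity $B$. For each $j$, make arcs $(s,u_j)$ and $(u'_j,t)$ of capacity $a_j$, and arcs $(u_j,u'_j)$, $(u_j,w)$ and $(w',u'_j)$ of capacity $B+1$. Deleting $s,t,w,w'$ leaves a matching, so the treewidth is at most five.

If $\sum_{j\in J}a_j=B$, send $B$ units through $(w,w')$ so as to saturate $(s,u_j)$ for $j\in J$ and $(u'_j,t)$ for $j\notin J$. This flow is maximal.

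Conversely, a maximal flow of value at most $B$ must saturate $(s,u_j)$ or $(u'_j,t)$ for every $j$. This divides the numbers into two groups, each with sum at most $B$. □

A class of graphs is *closed under topological minors* if it contains $H$ whenever one of its members has a subdivision of $H$ as a subgraph. Every minor-closed class has this property.

**Theorem 6.4.** *Let $\mathcal G$ be a class of simple undirected graphs closed under topological minors. Consider $(mmF)$ on the acyclic networks whose underlying graphs belong to $\mathcal G$.*

*(i) If $\mathcal G$ has bounded treewidth, the problem has an FPTAS.*

*(ii) Otherwise it is NP-hard to approximate within $|V|^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$.*

*Proof.* Part (i) is Theorem 6.2. For (ii), let $H$ be a planar graph of maximum degree at most three. By the theorem of Robertson and Seymour [18], every graph of sufficiently large treewidth contains the planar graph $H$ as a minor. A minor of maximum degree at most three is also a topological minor [5, Section 1.7]. Hence $H\in\mathcal G$. All the networks of Theorem 5.3 therefore have their underlying graphs in $\mathcal G$. □

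## 7. Conclusions

On acyclic networks, the worst-case guarantee of an arbitrary maximal flow cannot be improved by more than a constant factor in polynomial time unless P = NP, whether it is measured by the number of nodes or by the depth. Under SSEH its guarantee at each fixed depth is exactly optimal. Since $(mmF)$ is a linear optimization over an efficient set [20], these lower bounds also hold for that more general problem, even with totally unimodular constraints and the identity as criterion matrix. For acyclic networks in a class closed under topological minors, we have also identified when the network structure permits good approximation: assuming P ≠ NP, it does so precisely when the treewidth is bounded.

Two gaps remain. We have obtained the exact constant in Theorem 4.5 only under SSEH, although any other proof of the hardness stated in Theorem 4.1 would serve equally well. For planar acyclic networks, we do not know whether a ratio $o(|V|)$ is attainable.

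## References

1. H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM Journal on Computing* **25** (1996) 1305–1317.
2. P. Cenciarelli, D. Gorla and I. Salvo, Graph theoretic investigations on inefficiencies in network models, arXiv:1603.01983 (2016).
3. M. Chlebík and J. Chlebíková, Approximation hardness of edge dominating set problems, *Journal of Combinatorial Optimization* **11** (2006) 279–290.
4. M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, *Parameterized Algorithms* (Springer, Cham, 2015).
5. R. Diestel, *Graph Theory*, 5th ed. (Springer, Berlin, 2017).
6. S. Dudycz, M. Lewandowski and J. Marcinkowski, Tight approximation ratio for minimum maximal matching, arXiv:1811.08506 (2018).
7. S. Dudycz, P. Manurangsi and J. Marcinkowski, Tight inapproximability of minimum maximal matching on bipartite graphs and related problems, in: *Workshop on Approximation and Online Algorithms* (2021).
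8. S. Even, A. Itai and A. Shamir, On the complexity of timetable and multicommodity flow problems, *SIAM Journal on Computing* **5** (1976) 691–703.
9. U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM* **45** (1998) 634–652.
10. M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness* (Freeman, San Francisco, 1979).
11. J. Gotoh, N.V. Thoai and Y. Yamamoto, Global optimization method for solving the minimum maximal flow problem, *Optimization Methods and Software* **18** (2003) 395–415.
12. M. Iri, Theory of uncontrollable flows — a new type of network-flow theory as a model for the 21st century of multiple values, *Computers and Mathematics with Applications* **35** (1998) 107–123.
13. K. Lu, S. Mizuno and J. Shi, A mixed integer programming approach for the minimum maximal flow problem, *Journal of the Operations Research Society of Japan* **61** (2018) 261–271.
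14. P. Manurangsi, Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis, *Algorithms* **11** (2018) 10; arXiv:1705.03581.
15. L.D. Muu and L.Q. Thuy, On DC optimization algorithms for solving minmax flow problems, *Mathematical Methods of Operations Research* **80** (2014) 83–97.
16. P. Raghavendra and D. Steurer, Graph expansion and the unique games conjecture, in: *Proceedings of the 42nd ACM Symposium on Theory of Computing* (2010) pp. 755–764.
17. P. Raghavendra, D. Steurer and M. Tulsiani, Reductions between expansion problems, in: *Proceedings of the 27th IEEE Conference on Computational Complexity* (2012) pp. 64–73.
18. N. Robertson and P.D. Seymour, Graph minors. V. Excluding a planar graph, *Journal of Combinatorial Theory, Series B* **41** (1986) 92–114.
19. J.M. Shi and Y. Yamamoto, A global optimization method for minimum maximal flow problem, *Acta Mathematica Vietnamica* **22** (1997) 271–287.
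20. M. Shigeno, I. Takahashi and Y. Yamamoto, Minimum maximal flow problem: An optimization over the efficient set, *Journal of Global Optimization* **25** (2003) 425–443.
21. Y. Yamamoto and D. Zenke, Outer approximation method for the minimum maximal flow problem, *Journal of the Operations Research Society of Japan* **50** (2007) 14–30.
22. M. Yannakakis and F. Gavril, Edge dominating sets in graphs, *SIAM Journal on Applied Mathematics* **38** (1980) 364–372.
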